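# A Sharp Stabilization Threshold for Successive Linear Programming with Random Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust-region methods can be made tolerant to noise by adding a stabilizer to the numerator and denominator of the reduction ratio. For successive linear programming, Hansknecht, Kirches, and Manns choose it in proportion to a bound on the noise. In their experiments the noise is random, much smaller values can work better, and still smaller ones make the algorithm stall.

We determine when stalling occurs. The algorithm stores the noisy value at its current iterate, and for short steps the rank of this value behaves like a Markov chain. The chain yields a critical stabilizer. Below it, a small trust region collapses with high probability, however far the iterate is from a solution. Above it, collapse has probability zero, and Cauchy steps reach a critical region.

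The critical stabilizer is finite exactly when a tail integral converges. It is infinite for Laplace noise in a smooth objective. For Gaussian noise it is proportional to the standard deviation, and smooth problems are the worst case. For uniform noise on a ball in $\mathbb R^p$, it lies below the known bound by a factor of order at least $\sqrt p$, with an asymptotically exact constant.

## 1 Introduction

Exact penalty functions and many fitting problems have the form

$$\min_{x\in\mathbb R^n}\ \phi(x):=\omega(F(x)),\tag{P}$$

where $F:\mathbb R^n\to\mathbb R^p$ is smooth and $\omega$ is convex and polyhedral with Lipschitz constant $L$. Successive linear programming computes steps for (P) by linearizing $F$ inside a trust region [6].

**Noisy functions.** Once the steps are short, errors in $F$ dominate the reduction ratio. Sun and Nocedal [15] therefore add a constant $\vartheta>0$ to its numerator and denominator. Hansknecht, Kirches, and Manns [9] carry this over to (P). For errors in $F$ and $F'$ bounded by $\varepsilon_F$ and $\varepsilon_{F'}$, and an acceptance threshold $\rho_u$, they require

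$$\vartheta\ge L\,(2\varepsilon_F+\varepsilon_{F'})/(1-\rho_u)\tag{1}$$

and obtain a critical region whose level is of order $\sqrt\vartheta$. Their experiments use random noise. Small values of $\vartheta$ make the algorithm stall, yet the best values in their imaging example are four to five orders of magnitude below (1).

Cao, Berahas, and Scheinberg [7] analyze a relaxed ratio test under random subexponential errors, but they draw both function values anew in every iteration. In [9, 15], the value at the current iterate is kept until a step is accepted. This is unavoidable when repeating an evaluation reproduces its error. A stored value is not a typical one, because the lower it is, the longer it is kept. We ask:

*For which noise distributions, and from which value of $\vartheta$ on, does stabilization keep the trust region from collapsing?*

The selection effect is known as overvaluation in evolution strategies [1]. For vanishing steps, the accepted values form a $\delta$-exceedance record process [4]. Park, Krug, and coauthors [11, 12] found a phase transition of that process for exponential tails, and [11] obtains the Laplace transform of the Dickman law for uniform draws. Their analysis is indexed by accepted draws. A trust region depends on the frequency of success per trial, and for exponential tails we show that this frequency vanishes at every tolerance.

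**Contribution.** We construct a critical value $\vartheta_c(x)$ that separates collapse near $x$ from its absence (Theorem 3.7), and prove convergence above it (Theorem 3.8). We then characterize the noise laws for which it is finite (Theorem 4.1) and give a sharp isoperimetric bound for it (Theorem 4.2). To our knowledge, no sharp threshold was known for stored values, even on smooth problems. The use of the logarithm of the radius as a random walk comes from the theory of probabilistic models; see [8].

**Structure of the Remainder.** Section 2 states the algorithm and Section 3 analyzes it. Section 4 evaluates the threshold for specific noise models, and Section 5 concludes. Auxiliary proofs and estimates are in the appendices.

## 2 A Stabilized Algorithm with Stored Function Values

At $x_k$ the algorithm holds a noisy value $\tilde F_k$, a noisy Jacobian $\tilde F'_k$, and a symmetric matrix $B_k$. These define

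$$\tilde\phi_k=\omega(\tilde F_k),\qquad \tilde\ell_k(d)=\omega(\tilde F_k+\tilde F_k'd),\qquad \tilde q_k(d)=\tilde\ell_k(d)+\tfrac12\langle d,B_kd\rangle .$$

**Algorithm 1.** Fix $0<\rho_u\le\rho_s<1$, $0<\kappa_-<1<\kappa_+$, $\vartheta>0$, and $0<\Delta_0\le\Delta_{\max}$. Set $\tilde F_0=F(x_0)+\xi_{-1}$. For $k=0,1,\dots$:

1. Choose $d_k$ with $\|d_k\|\le\Delta_k$ and $m_k:=\tilde\phi_k-\tilde q_k(d_k)\ge0$.
2. Evaluate $\tilde F_k^+=F(x_k+d_k)+\xi_k$, and set
$$\tilde\phi_k^+=\omega(\tilde F_k^+),\qquad\tilde\rho_k=\frac{\tilde\phi_k-\tilde\phi_k^++\vartheta}{m_k+\vartheta}.$$
3. If $\tilde\rho_k\ge\rho_u$, *accept*: $(x_{k+1},\tilde F_{k+1})=(x_k+d_k,\tilde F_k^+)$. Otherwise keep $(x_k,\tilde F_k)$.
4. If $\tilde\rho_k\ge\rho_s$, the iteration is *successful* and $\Delta_{k+1}=\min(\kappa_+\Delta_k,\Delta_{\max})$. Otherwise $\Delta_{k+1}=\kappa_-\Delta_k$.

This includes the algorithm of [9] with geometric updates of $\Delta_k$ and any rule for its LP radius. We say that the radius *collapses* if $\sum_k\Delta_k<\infty$. Put

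$$\lambda=\ln(\kappa_+/\kappa_-),\qquad a^*=\lambda^{-1}\ln(1/\kappa_-)\in(0,1).$$

Then $a^*\le\frac12$ if and only if $\kappa_+\kappa_-\ge1$. Moreover,

$$\lambda^{-1}\ln(\Delta_{k+1}/\Delta_k)\le\mathbf 1\{\tilde\rho_k\ge\rho_s\}-a^*,\tag{2}$$

with equality if $\kappa_+\Delta_k\le\Delta_{\max}$.

**Cauchy steps.** Only Theorem 3.8 needs a specific step, namely that of [6, 9] with LP radius one. Let $\|\cdot\|_{\rm LP}$ be a norm with $\|\cdot\|\le\gamma\|\cdot\|_{\rm LP}$. Let $d_k^{\rm LP}$ minimize $\tilde\ell_k$ on its unit ball, with $d_k^{\rm LP}=0$ if zero is a minimizer. The noisy criticality is $\tilde\Psi_k=\tilde\phi_k-\tilde\ell_k(d_k^{\rm LP})$, and $\Psi_k$ is the same quantity for exact data.

Fix $\eta,\tau\in(0,1)$. Let $\alpha_k$ be the largest number $\alpha=\tau^j\min(1,\Delta_k/\|d_k^{\rm LP}\|)$, $j\ge0$, with

$$\tilde\phi_k-\tilde q_k(\alpha d_k^{\rm LP})\ge\eta\,[\tilde\phi_k-\tilde\ell_k(\alpha d_k^{\rm LP})].$$

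The Cauchy step is $d_k^C=\alpha_kd_k^{\rm LP}$. By convexity, the bracket is at least $\alpha\tilde\Psi_k$. If $\|B_k\|\le\beta$, it follows that

$$\alpha_k\ge\min\Big(1,\frac{\Delta_k}{\gamma},\frac{2(1-\eta)\tau\tilde\Psi_k}{\beta\gamma^2}\Big),\qquad\tilde\phi_k-\tilde q_k(d_k^C)\ge\eta\alpha_k\tilde\Psi_k.\tag{3}$$

## 3 Convergence Analysis of Algorithm 1

We first express the ratio test through the rank of the stored value. We then study the Markov chain that the rank follows for vanishing steps, transfer the results to the radius, and prove convergence.

### 3.1 Standing Assumptions and Ranks

**Assumption 1.** The function $\omega$ is convex and $L$-Lipschitz. The maps $F$ and $F'$ are Lipschitz with constants $L^F$ and $L^{F'}$. We have $\|B_k\|\le\beta$ and $\|\tilde F_k'-F'(x_k)\|\le\varepsilon_{F'}$.

**Assumption 2.** All $\xi_k$ have the same law $\mu$, whose support is connected. For $k\ge0$, $\xi_k$ is independent of the $\sigma$-algebra $\mathcal F_k$ generated by everything determined before it is drawn, including $d_k$.

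Write $K=LL^F$. Let $G_x$ be the distribution function of $\omega(F(x)+\xi)$ for $\xi\sim\mu$, and let $Q_x(u)=\inf\{y:G_x(y)\ge u\}$. Then $Q_x(u)\le y$ if and only if $u\le G_x(y)$, and

$$G_x(y)\le G_{x'}(y+K\|x-x'\|),\qquad Q_x\le Q_{x'}+K\|x-x'\|.\tag{4}$$

After randomizing at atoms [13], we can write $\tilde\phi_k^+=Q_{x_k+d_k}(V_k)$, where $V_k$ is uniform on $(0,1)$ and independent of $\mathcal F_k$. Likewise $\tilde\phi_0=Q_{x_0}(U_0)$ with $U_0$ uniform. Set $U_{k+1}=V_k$ after an accepted step and $U_{k+1}=U_k$ otherwise. Then $\tilde\phi_k=Q_{x_k}(U_k)$, so $U_k$ is the *rank* of the stored value. For $\rho\in(0,1)$,

$$\tilde\rho_k\ge\rho\iff V_k\le A_k(\rho):=G_{x_k+d_k}\big(Q_{x_k}(U_k)+(1-\rho)\vartheta-\rho m_k\big).\tag{5}$$

For short steps, $A_k(\rho)$ is governed by the maps

$$T_x^t(u):=G_x(Q_x(u)+t),\qquad u\in(0,1),\qquad T_x^t(1):=1.$$

**Lemma 3.1.** *Let $\bar x\in\mathbb R^n$ and $0<\vartheta'<\vartheta<\vartheta''$. For all sufficiently small $r>0$, on the event $E_k=\{\|x_k-\bar x\|\le r,\ \Delta_k\le r\}$ we have*

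$$U_k\le T_{\bar x}^{(1-\rho)\vartheta'}(U_k)\le A_k(\rho)\le T_{\bar x}^{(1-\rho)\vartheta''}(U_k)\qquad\text{for }\rho\in\{\rho_u,\rho_s\}.$$

*Proof.* On $E_k$ we have $0\le m_k\le L(L^F+\varepsilon_{F'})r+\beta r^2/2$. By (4), replacing $x_k$ and $x_k+d_k$ by $\bar x$ in (5) costs a shift of at most $3Kr$ in the argument of $G_{\bar x}$. Both quantities tend to zero with $r$. ∎

### 3.2 Analysis of the Rank Chain

Let $\mathcal M$ be the set of nondecreasing maps $T:(0,1]\to(0,1]$ with $T(u)\ge u$. It contains every $T_x^t$ with $t\ge0$. Put

$$I(T)=\int_0^1\frac{du}{T(u)}.$$

A *rank process* moves from $U_k$ to a fresh uniform variable $V_k$ if $V_k\le A_k$, and stays at $U_k$ otherwise. Here $A_k$ is $\mathcal F_k$-measurable. Thus

$$\mathbb E[f(U_{k+1})\mid\mathcal F_k]=(1-A_k)f(U_k)+\int_0^{A_k}f(v)\,dv.\tag{6}$$

For nondecreasing $f$, the right side is nondecreasing in $U_k$, and it is nondecreasing in $A_k$ on $[U_k,1]$.

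The choice $A_k=T(U_k)$ gives a Markov chain with transition operator $P_T$. By the preceding observation, $P_T$ preserves nondecreasing functions, and on such functions $P_T\le P_{T'}$ whenever $T\le T'$.

If $I(T)=\infty$, acceptance dies out.

**Lemma 3.2.** *Let $T\in\mathcal M$ with $I(T)=\infty$. For any rank process, $N^{-1}\sum_{k<N}A_k\to0$ almost surely on the event that $A_k\le T(U_k)$ for all $k$.*

*Proof.* Let $f=\min(1/T,M)$ and $c\in(0,1)$. On the stated event, (6) gives

$$\mathbb E[f(U_{k+1})-f(U_k)\mid\mathcal F_k]\ge\mathbf 1\{A_k\ge c\}\int_0^cf(v)\,dv-1.$$

Since $f$ is bounded, the averages of the left side tend to zero by the strong law for martingales. The upper frequency of $\{A_k\ge c\}$ is therefore at most $1/\int_0^cf$. Let $M\to\infty$ and then $c\to0$. ∎

A second map $S\in\mathcal M$ will give the probability of success. Write $\bar S_N=N^{-1}\sum_{k<N}P_T^kS$.

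**Lemma 3.3.** *For $T,S\in\mathcal M$, the limit $a(T,S)=\lim_N\bar S_N(u)$ exists and does not depend on $u$.*

*(i) If $I(T)=\infty$, then $a(T,S)=S(0+)$, which is zero if $S\le T$.*

*(ii) If $I(T)<\infty$, then $a(T,S)=\int S\,d\pi$. Here $\pi(dv)=h(v)\,dv/T(v)$ is the stationary law, and $h(v)=\pi\{u:T(u)\ge v\}$ is the unique bounded solution of*

$$h(v)=1-\int_{\{u:\,T(u)<v\}}\frac{h(u)}{T(u)}\,du.\tag{7}$$

**Lemma 3.4.** *The function $a$ is nondecreasing in both arguments. It is upper semicontinuous under uniform convergence of $(T,S)$.*

Both proofs are in Appendix A. The next lemma converts the long-run frequency into a bound that holds in every single step.

**Lemma 3.5.** *Let $T,S\in\mathcal M$, $a=a(T,S)$, and $\zeta>0$.*

*(i) There is a bounded nondecreasing $f$ with $S+P_Tf-f\le a+\zeta$.*

*(ii) If $I(T)<\infty$, there is a finite, integrable, nondecreasing $f$ on $(0,1]$ with $S+P_Tf-f\ge a-\zeta$.*

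*Proof.* The function $f_N=N^{-1}\sum_{k<N}(N-1-k)P_T^kS$ is bounded and nondecreasing, and

$$S+P_Tf_N-f_N=\bar S_N.$$

Since $\bar S_N\le\bar S_N(1)\to a$, this proves (i).

For (ii), let $g=-2(1/T-M)_+$, with $M$ so large that $\int_0^1|g|\le\zeta/2$. Then $g$ is nondecreasing, and

$$P_Tg-g\ge2(1-MT)_+-\zeta/2.$$

Take $f=f_N+g$. Where $T\le1/(2M)$, we get $S+P_Tf-f\ge1-\zeta/2$.

On the remaining set it suffices to have $\bar S_N\ge a-\zeta/2$ for large $N$. If this set misses a point $u_0$, it lies above $u_0$, and $\bar S_N\ge\bar S_N(u_0)\to a$ there. Otherwise $T>1/(2M)$ everywhere. The chain then satisfies Doeblin's condition, so $\bar S_N\to a$ uniformly. ∎

### 3.3 Collapse of the Trust-region Radius

Define the *success frequency* and the *critical stabilizer* at $x$ by

$$a_x(\vartheta)=a\big(T_x^{(1-\rho_u)\vartheta},\,T_x^{(1-\rho_s)\vartheta}\big),\qquad\vartheta_c(x)=\inf\{\vartheta>0:a_x(\vartheta)>a^*\}\in[0,\infty].$$

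**Lemma 3.6.** *We have $a_x(\vartheta)>a^*$ for $\vartheta>\vartheta_c(x)$, and $a_x(\vartheta)<a^*$ for $0<\vartheta<\vartheta_c(x)$. If $G_x$ is continuous, then $\vartheta_c(x)>0$.*

The proof is in Appendix A. We can now state the main result.

**Theorem 3.7.** *Let Assumptions 1 and 2 hold.*

*(a) Almost surely, if $\Delta_k\to0$ and $x_k\to x_\infty$, then $\vartheta\le\vartheta_c(x_\infty)$. In particular, if $\vartheta>\vartheta_c(x)$ for all $x$, collapse has probability zero.*

*(b) Let $\vartheta<\vartheta_c(x_0)$ and $r>0$. There are $C,c>0$ and $q\in(0,1)$, independent of $\Delta_0$, such that with probability at least $1-C\Delta_0^c$,*

$$\|x_k-x_0\|\le r\quad\text{and}\quad\Delta_k\le rq^k\qquad\text{for all }k.$$

*Proof.* Both parts use the process

$$X_k=f(U_k)+\lambda^{-1}\ln\Delta_k,$$

with $f$ from Lemma 3.5.

(a) Fix $\bar x$ with $\vartheta_c(\bar x)<\vartheta$, and choose $\vartheta'$ strictly between them. Let $(T,S)$ be the pair that defines $a_{\bar x}(\vartheta')$, and write $a(T,S)=a^*+2\zeta$ with $\zeta>0$. Then $I(T)<\infty$ by Lemma 3.3(i). Take $f$ from Lemma 3.5(ii), and take $r\le\Delta_{\max}/\kappa_+$ as in Lemma 3.1. On $E_k$, equations (2), (5), and (6) give

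$$\mathbb E[X_{k+1}-X_k\mid\mathcal F_k]\ge(S+P_Tf-f)(U_k)-a^*\ge\zeta.$$

Each $X_k$ is integrable, because $U_k$ is one of finitely many uniform variables and $\Delta_k\ge\kappa_-^k\Delta_0$. Also $X_k\le f(1)+\lambda^{-1}\ln\Delta_{\max}$.

By optional stopping, the first index after any given one at which $E_k$ fails has finite expectation. Hence $E_k$ fails infinitely often, almost surely. Countably many of the open balls $B(\bar x,r(\bar x))$ cover $\{x:\vartheta_c(x)<\vartheta\}$, which proves the first claim. The second follows because collapse implies that $x_k$ converges.

(b) Choose $\vartheta''\in(\vartheta,\vartheta_c(x_0))$. Let $(T,S)$ be the pair that defines $a_{x_0}(\vartheta'')$, and write $a(T,S)=a^*-3\zeta$ with $\zeta>0$. Take $f$ from Lemma 3.5(i). Decrease $r$ so that Lemma 3.1 applies with $\bar x=x_0$ and $\vartheta'=\vartheta/2$.

Let $J$ be the first index at which $E_k$ fails, and put $b=1+\sup f-\inf f$. For $k<J$, the increment $D_k=X_{k+1}-X_k+\zeta$ satisfies

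$$\mathbb E[D_k\mid\mathcal F_k]\le-\zeta,\qquad|D_k|\le b+\zeta.$$

Set $\theta=\zeta/(b+\zeta)^2$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb E[e^{\theta D_k}\mid\mathcal F_k]\le1$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-\theta y}$ we have $X_k-X_0\le y-\zeta k$ for all finite $k\le J$. On this event,

$$\Delta_k\le\Delta_0e^{\lambda(y+b)}q^k,\qquad q=e^{-\lambda\zeta}.$$

Choose $y$ so that $\Delta_0e^{\lambda(y+b)}=(1-q)r$; if $y\le0$, the resulting probability bound is vacuous. Summing the radii shows that $E_k$ holds for every finite $k\le J$, so $J=\infty$. Finally, $e^{-\theta y}$ is a constant multiple of $\Delta_0^{\theta/\lambda}$. ∎

The bound in (b) holds conditionally on $U_0$, so it also applies after a run of rejections. If $\omega(F(x_0)+\xi)$ is unbounded above, such a run has positive probability. Collapse near $x_0$ then has positive probability for every $\Delta_0$.

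### 3.4 Global Convergence Theorem

Above the threshold, the iterates reach a critical region. The noise need not be bounded.

**Theorem 3.8.** *Let Assumptions 1 and 2 hold, let $\phi$ be bounded below, and let $\vartheta>\vartheta_c(x)$ for all $x$. Suppose that $d_k=d_k^C$, or that $\omega$ is affine and $\tilde q_k(d_k)\le\tilde q_k(d_k^C)$. Suppose that $\mathbb E\|\xi\|^2<\infty$, and choose $s$ and $\varepsilon_F$ with*

$$\sup_x\operatorname{Var}\omega(F(x)+\xi)\le s^2,\qquad\mathbb E\|\xi\|\le\varepsilon_F,\qquad\mathbb P(\|\xi\|>\varepsilon_F)\le\varepsilon_F.$$

*Then, almost surely,*

$$\liminf_{k\to\infty}\Psi_k\le\delta:=C\big(\sqrt{\vartheta+s}+\varepsilon_F+\varepsilon_{F'}\big),$$

*where $C$ depends only on $L,L^F,L^{F'},\beta,\gamma,\eta,\tau,\rho_u,\kappa_\pm$.*

*Proof.* The constants $c_i$ and $C_1$ below depend on the same quantities and are fixed before $C\ge1$ is chosen large. Since $\Psi_k\le\gamma K$, we may assume $\delta\le\gamma K$. Note that $\vartheta,s\le\delta^2/C^2$ and $\varepsilon_F,\varepsilon_{F'}\le\delta/C$.

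The function $\bar\omega(z)=\mathbb E\,\omega(z+\xi)$ is convex, $L$-Lipschitz, and within $L\varepsilon_F$ of $\omega$. Hence $\bar\phi=\bar\omega\circ F$ is bounded below. For a small $c_0\in(0,1]$, put

$$w_k=\min(\Delta_k,c_0\delta),\qquad e_k=\tilde\phi_k^+-\bar\phi(x_k+d_k),\qquad R_k=\frac{|e_k|}{\delta}+\mathbf 1\{\|\xi_k\|>\varepsilon_F\}.$$

Then $\mathbb E[R_k\mid\mathcal F_k]\le2\delta/C$, and the conditional second moments of $R_k$ are bounded.

*One step.* Let $j<k$ be consecutive accepted iterations with $\Psi_k>\delta$. The error stored at $x_k$ is then $\xi_j$. We claim that

$$D:=\bar\phi(x_k)-\bar\phi(x_{k+1})\ge w_k\big(c_1\delta-C_1(R_j+R_k)\big).\tag{8}$$

If $\|\xi_j\|\le\varepsilon_F$, then $\tilde\Psi_k\ge\Psi_k-2L\varepsilon_F-\gamma L\varepsilon_{F'}\ge\delta/2$. In this case (3) gives

$$\alpha_k\ge c_2w_k,\qquad m_k\ge\eta c_2w_k\delta/2,\tag{9}$$

with $c_2$ independent of $c_0$. If $\|\xi_j\|>\varepsilon_F$, then $R_j\ge1$. We distinguish two cases.

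1. Let $\Delta_k>c_0\delta$. Acceptance implies
$$D\ge\rho_um_k-\vartheta-|e_j|-|e_k|\ge\rho_um_k-\frac{w_k}{c_0}\Big(\frac{\delta}{C^2}+R_j+R_k\Big).$$
This gives (8), either by (9) or by $m_k\ge0$ and $R_j\ge1$.

2. Let $\Delta_k\le c_0\delta$. If $R_j\ge1$, then (8) follows from $D\ge-Kw_k$. Otherwise (9) holds. For the Cauchy step, convexity of $\bar\omega$ and $\|d_k\|^2\le\alpha_k\gamma\Delta_k$ give
$$D\ge\alpha_k\big(\tilde\Psi_k-4L\varepsilon_F-\gamma L\varepsilon_{F'}-\tfrac12\gamma LL^{F'}\Delta_k\big)\ge\alpha_k\delta/4.$$
For affine $\omega$, the difference $\bar\phi-\phi$ is constant, and
$$D\ge m_k-L\varepsilon_{F'}\Delta_k-\tfrac12(LL^{F'}+\beta)\Delta_k^2\ge\eta c_2w_k\delta/4.$$
In both displays the last inequality holds for small $c_0$ and large $C$. This proves (8).

*Summation.* By Theorem 3.7(a), $W_N=\sum_{k<N}w_k\to\infty$ almost surely. Consider the nonnegative concave function

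$$H(\Delta)=\int_0^\Delta\min(1,c_0\delta/r)\,dr.$$

A successful iteration increases $H(\Delta_k)$ by at most $(\kappa_+-1)w_k$. Any other iteration decreases it by at least $(1-\kappa_-)w_k$. The accepted iterations before $N$ therefore have total weight at least $c_3W_N-O(1)$, where $c_3=(1-\kappa_-)/(\kappa_+-\kappa_-)$.

For consecutive accepted iterations $j<k$ we have $w_k\le\kappa_+w_j$. If $\Psi_k>\delta$ for all large $k$, summing (8) yields

$$\bar\phi(x_N)\le O(1)-c_1c_3\delta W_N+C_1(1+\kappa_+)\sum_{k<N}w_kR_k.$$

The martingale part of the last sum has predictable variation $O(W_N)$. By the strong law, the sum is at most $(2\delta/C+o(1))W_N$. For large $C$ we obtain $\bar\phi(x_N)\to-\infty$, a contradiction. ∎

**Interpretation of Theorems 3.7 and 3.8.** The threshold does not depend on the step computation, the trust-region norm, or the Jacobian error. The guaranteed level grows with $\vartheta$, while values below $\vartheta_c$ risk a stall at an arbitrary point. This is consistent with the intermediate best values observed in [9].

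If the value at $x_k$ were redrawn in every iteration, $U_k$ would be uniform and the success frequency would be $\int_0^1S>\frac12$. For $\kappa_+\kappa_-\ge1$, the threshold is thus entirely due to storing the value.

## 4 The Threshold for Specific Noise Models

### 4.1 Failure of Every Stabilizer

**Theorem 4.1.** *Under Assumptions 1 and 2, $\vartheta_c(x)<\infty$ if and only if*

$$\int_{\mathbb R}\frac{dG_x(y)}{G_x(y+t)}<\infty\qquad\text{for some }t>0.\tag{10}$$

*This condition does not depend on $x$. If it fails, then for every $\vartheta$ and $\Delta_0$ we have $\Delta_k^{1/k}\to\kappa_-$ almost surely on the event that the iterates are bounded. For affine $\omega$, boundedness is not needed.*

*Proof.* The integral equals $I(T_x^t)$. By (4), $T_x^t\le T_{x'}^{t+2K\|x-x'\|}$, so (10) does not depend on $x$.

Suppose that $I(T_x^t)<\infty$, and let $\pi$ be the stationary law for $T_x^t$. For $(1-\rho_u)\vartheta\ge t$, Lemma 3.4 gives

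$$a_x(\vartheta)\ge\int T_x^{(1-\rho_s)\vartheta}\,d\pi\longrightarrow1\qquad(\vartheta\to\infty).$$

Hence $\vartheta_c(x)<\infty$. If (10) fails, then $a_x\equiv0$ by Lemma 3.3(i).

In the latter case, suppose that $\|x_k-x_0\|\le R$ for all $k$, with $R\in\mathbb N$. By (4) and (5), $A_k(\rho_u)\le T_{x_0}^t(U_k)$ with $t=\vartheta+K(2R+\Delta_{\max})$. For affine $\omega$, the map $T_x^t$ does not depend on $x$, and $t=\vartheta+K\Delta_{\max}$ works without any bound on the iterates.

By Lemma 3.2 and the strong law for martingales, the fraction of accepted iterations tends to zero. Hence $\Delta_k^{1/k}\to\kappa_-$. ∎

Suppose that for each $t$ there is $C_t$ with $G_x(y+t)\le C_tG_x(y)$ for all $y$. Then

$$T_x^t(u)\le C_{t+1}G_x(Q_x(u)-1)\le C_{t+1}u,$$

so (10) fails. Laplace, logistic, and Student laws have this property, and it survives adding an independent random variable.

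Consequently, no stabilizer works for a smooth objective with Laplace noise, although such noise is admissible for the re-evaluating method of [7]. The same holds for an exact penalty function whose objective component carries independent Laplace noise. In contrast, if $\omega$ is bounded below, then $T_x^t(0+)>0$ for large $t$, and (10) holds for every $\mu$.

### 4.2 Gaussian Noise and Uniform Noise on a Ball

Let $\Phi$ be the standard normal distribution function and $\mathbb B$ the closed Euclidean unit ball. Call $\mu$ *$\sigma$-isoperimetric* if

$$\mu(A+r\mathbb B)\ge\Phi\big(\Phi^{-1}(\mu(A))+r/\sigma\big)\qquad\text{for all closed }A\text{ and all }r>0.$$

The law $\mathcal N(0,\sigma^2I)$ has this property [5, 14].

So does the normalized measure on a compact manifold with Ricci curvature at least $\sigma^{-2}$, with geodesic neighborhoods in place of $A+r\mathbb B$ [3]. The sphere of radius $\varepsilon_F$ in $\mathbb R^{p+2}$ has Ricci curvature $p/\varepsilon_F^2$. Its projection to $\mathbb R^p$ is 1-Lipschitz and maps its measure to the uniform law on $\varepsilon_F\mathbb B$. This law, which is the default noise model of [9], is therefore $(\varepsilon_F/\sqrt p)$-isoperimetric.

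Let $\vartheta_\Phi$ be the critical stabilizer for $p=1$, $\omega(z)=z$, and standard normal noise. It depends only on $\rho_u$, $\rho_s$, and $a^*$.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold.*

*(a) We have $0<\vartheta_\Phi<\infty$. If $\kappa_+\kappa_-\ge1$, then $\vartheta_\Phi<2/(1-\rho_s)$.*

*(b) If $\mu$ is $\sigma$-isoperimetric, then for all $x$,*

$$\vartheta_c(x)\le\vartheta_\Phi L\sigma,\qquad\operatorname{Var}\omega(F(x)+\xi)\le L^2\sigma^2.$$

*The first bound is an equality for $\mu=\mathcal N(0,\sigma^2I)$ and affine $\omega$ with gradient of norm $L$.*

*(c) If $\mu$ is uniform on $\varepsilon_F\mathbb B\subset\mathbb R^p$, then $\vartheta_c(x)\le\vartheta_\Phi L\varepsilon_F/\sqrt p$. For affine $\omega$ with gradient of norm $L$, the ratio of the two sides tends to one as $p\to\infty$.*

*Proof.* Put $\Gamma^t(u)=\Phi(\Phi^{-1}(u)+t)$.

(a) Positivity follows from Lemma 3.6. The upper bounds are proved in Appendix B.

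(b) The set $A=\{\xi:\omega(F(x)+\xi)\le Q_x(u)\}$ is closed and has measure at least $u$. On $A+(t/L)\mathbb B$ we have $\omega(F(x)+\xi)\le Q_x(u)+t$. Hence

$$T_x^t\ge\Gamma^{t/(L\sigma)},$$

with equality in the Gaussian affine case. Lemma 3.4 gives the claims on $\vartheta_c$.

The same inequality reads $Q_x(\Phi(y+t/(L\sigma)))\le Q_x(\Phi(y))+t$. Thus $\omega(F(x)+\xi)$ is distributed as an $L\sigma$-Lipschitz function of a standard normal variable, which bounds its variance.

(c) The bound follows from (b). For the limit, rescale to $L=1$ and $\varepsilon_F=\sqrt p$. A one-dimensional marginal of $\mu$ then converges weakly to $\mathcal N(0,1)$, so $T_x^t\to\Gamma^t$ pointwise. The convergence is uniform, because the maps are monotone and $\Gamma^t$ increases continuously from 0 to 1.

For $\vartheta<\vartheta_\Phi$, Lemmas 3.4 and 3.6 now give $a_x(\vartheta)<a^*$ for large $p$. Hence $\liminf_p\vartheta_c\ge\vartheta_\Phi$. ∎

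For uniform noise on a ball and $\kappa_+\kappa_-\ge1$, the choice

$$\vartheta=\frac{2L\varepsilon_F}{(1-\rho_s)\sqrt p}$$

therefore excludes collapse for every problem (P). In the setting of Theorem 3.8 it gives

$$\liminf_k\Psi_k=O\big(p^{-1/4}\sqrt{\varepsilon_F}+\varepsilon_F+\varepsilon_{F'}\big),$$

where $p$ enters the constant only through the problem data listed there. The level obtained from (1) in [9] is of order $\sqrt{\varepsilon_F+\varepsilon_{F'}}$.

### 4.3 Bounded Noise

If only a bound on the noise is known, the $\varepsilon_F$ term of (1) is exactly right. For scalar uniform noise, the success frequency has a closed form.

**Proposition 4.3.**

*(a) Let $\kappa_+\kappa_-\ge1$. The supremum of $\vartheta_c(x)$ over all $\omega$ and $\mu$ that satisfy Assumptions 1 and 2 with $\|\xi\|\le\varepsilon_F$ is $2L\varepsilon_F/(1-\rho_u)$.*

*(b) Let $p=1$, $\omega(z)=z$, and $\rho_s=\rho_u$, and let $\mu$ be uniform on $[-\varepsilon_F,\varepsilon_F]$. With $t=(1-\rho_u)\vartheta/(2\varepsilon_F)$,*

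$$a_x(\vartheta)=t\int_0^{1/t}\varrho(y)\,dy.$$

*Here $\varrho$ is the Dickman function: it is continuous, equals one on $[0,1]$, and satisfies $y\varrho'(y)=-\varrho(y-1)$ for $y>1$.*

*Proof.* Let $(T,S)$ be the pair that defines $a_x(\vartheta)$.

(a) If $(1-\rho_u)\vartheta\ge2L\varepsilon_F$, then $T\equiv1$ and $\pi$ is uniform. Since the law $G_x$ has an interval as its support, $S(u)>u$ for $u<1$. Hence $a_x(\vartheta)>\frac12\ge a^*$.

Conversely, let $(1-\rho_u)\vartheta<2L\varepsilon_F$, and take $\omega(z)=Lz_1$. For small $b>0$, let the first coordinate of $\xi$ have mass $b$ at $-\varepsilon_F$, mass $b^2$ spread uniformly on $[-\varepsilon_F,\varepsilon_F]$, and the remaining mass at $\varepsilon_F$. Let the other coordinates vanish.

Then $T\ge b$ everywhere, and $T\le b+b^2$ on $(0,b]$. By (7), $h=1$ on $(0,b]$, so $\pi((0,b])\ge1/(1+b)$. It follows that $a_x(\vartheta)\le\int T\,d\pi\le3b<a^*$.

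(b) Here $S(u)=T(u)=\min(u+t,1)$, and (7) becomes

$$h(v)=1-\int_0^{(v-t)_+}\frac{h(u)}{u+t}\,du.$$

Its solution is $h(v)=\varrho(v/t)$, and $a_x(\vartheta)=\int_0^1h$. ∎

For $\kappa_+\kappa_-=1$, part (b) puts the threshold at $t\approx0.28$, compared with $t=1$ in (1).

**Remark 4.4.** The condition on $\kappa_\pm$ in (a) cannot be dropped. Take scalar uniform noise, $\varepsilon_{F'}=0$, and $\rho_u<\rho_s$. At and slightly above the value in (1), every short step is accepted, but the success frequency is below one. If $\kappa_+$ is close to one, Theorem 3.7(b) produces collapse. To cover such radius rules, $\rho_u$ in (1) must be replaced by a larger constant such as $\rho_s$.

## 5 Conclusion

With stored function values, the stabilized ratio test has a sharp threshold. It is determined by the distribution of the noisy objective, and the lower tail alone decides whether it is finite. For Gaussian noise and uniform noise on a ball, the kinks of $\omega$ raise it no higher than the Gaussian smooth case with the same Lipschitz constant and isoperimetric scale.

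We have not treated the boundary case $\vartheta=\vartheta_c$, nor errors that are correlated between evaluations or whose law depends on $x$, as in the imaging example of [9]. Theorem 3.7 covers all step rules. For nonsmooth $\omega$, Theorem 3.8 is proved only for Cauchy steps.

## A Proofs

*Proof of Lemma 3.3.* (i) By Lemma 3.2 and $U_k\le T(U_k)$, the averages of $U_k$ tend to zero almost surely. The averages of $S(U_k)$ therefore tend to $S(0+)$, and dominated convergence applies. Also, $I(T)=\infty$ forces $T(0+)=0$.

(ii) Choose $c\in(0,1)$ with $\int_0^cdv/T(v)\le\frac12$, and put $\mathcal C=\{T\ge c\}$. From every point of $\mathcal C$, the transition law dominates Lebesgue measure on $(0,c)$, so $\mathcal C$ is a small set. The function $f=2/T$ is bounded on $\mathcal C$, and

$$P_Tf(u)-f(u)=2\int_0^{T(u)}\frac{dv}{T(v)}-2.$$

This is at most $-1$ outside $\mathcal C$ and at most $2I(T)$ on $\mathcal C$. Hence $\mathcal C$ is reached from every point, and the chain is irreducible. By Foster's criterion it is positive Harris recurrent. It thus has a unique stationary law $\pi$, and averages of bounded functions converge to their $\pi$-means from every starting point [10, Theorems 11.3.4 and 17.1.7].

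For a Borel set $B$, stationarity reads

$$\int_BT\,d\pi=\int_B\pi\{u:T(u)\ge v\}\,dv.$$

This gives the density of $\pi$ and equation (7). Since $\{T<v\}\subset(0,v)$ and $1/T$ is integrable, Gronwall's inequality gives uniqueness. ∎

*Proof of Lemma 3.4.* If $T\le T'$ and $S\le S'$, induction gives $P_T^kS\le P_{T'}^kS'$. This proves monotonicity.

For nondecreasing $f$ we have $P_Tf(1)\le f(1)$. Hence $P_T^kS(1)$ is nonincreasing in $k$, and $a(T,S)=\inf_N\bar S_N(1)$. For $0\le f\le1$, equation (6) gives $\|P_Tf-P_{T'}f\|_\infty\le\|T-T'\|_\infty$. Each $\bar S_N(1)$ is therefore continuous in $(T,S)$, and the infimum is upper semicontinuous. ∎

*Proof of Lemma 3.6.* The function $a_x$ is nondecreasing by Lemma 3.4. For the first two claims it suffices to show that $0<a_x(\vartheta)<1$ and $\vartheta'>\vartheta$ imply $a_x(\vartheta')>a_x(\vartheta)$.

Let $(T,S)$ and $(T',S')$ be the corresponding pairs. Then $I(T)<\infty$ and $\pi\{S<1\}>0$. By Assumption 2, the support of the law $G_x$ is an interval, so $S'>S$ on $\{S<1\}$. Consequently,

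$$a(T',S')\ge a(T,S')=\int S'\,d\pi>\int S\,d\pi.$$

If $G_x$ is continuous, then $T_x^t$ tends uniformly to the identity as $t\to0$. Since $I(\mathrm{id})=\infty$, we have $a(\mathrm{id},\mathrm{id})=0$. Upper semicontinuity gives $a_x(\vartheta)\to0$ as $\vartheta\to0$. ∎

## B Estimations

We prove the upper bounds in Theorem 4.2(a). For $t>0$, substituting $y=\Phi^{-1}(u)+t$ gives

$$I(\Gamma^t)-1=\int_{\mathbb R}\frac{1-\Phi(y)}{\Phi(y)}\,\Phi'(y-t)\,dy.$$

The part over $y\ge0$ is at most

$$2\int_{\mathbb R}(1-\Phi(y))\,\Phi'(y-t)\,dy=2\Phi(-t/\sqrt2)\le e^{-t^2/4}.$$

For $y<0$ we use $\Phi'(y-t)=\Phi'(y)e^{yt-t^2/2}$ and the Mills ratio bound $\Phi'(y)/\Phi(y)\le1+|y|$. This part is at most $e^{-t^2/2}(t^{-1}+t^{-2})$.

Thus $I(\Gamma^t)<\infty$. Since $h\le1$ in Lemma 3.3,

$$1-a(\Gamma^t,\Gamma^t)\le I(\Gamma^t)-1\le e^{-t^2/4}+e^{-t^2/2}(t^{-1}+t^{-2}).$$

By Lemma 3.4, the success frequency for standard normal noise is at least $a(\Gamma^t,\Gamma^t)$ with $t=(1-\rho_s)\vartheta$. The right side above tends to zero as $t\to\infty$, so $\vartheta_\Phi<\infty$. It is continuous in $t$ and smaller than $0.47$ at $t=2$. Hence $(1-\rho_s)\vartheta_\Phi<2$ whenever $a^*\le\frac12$. ∎
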